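\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\name}{HardNet++}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Simplifying Universal Approximation for Screened \name\\ via Inner-Product Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layer that enforces constraints on a neural network should not destroy the network's ability to approximate feasible targets. Goertzen, Bae, and Azizan proved that Screened \name\ keeps this ability at every fixed iteration count, uniformly over batches and screening policies. We give a one-paragraph proof of their theorem, with the same hypotheses and the same error modulus. It applies the inequality $\|u+v\|^2\ge4\langle u,v\rangle$ to the linear system that the layer solves, and it needs no matrix decomposition and no auxiliary lemma. Furthermore, the same system gives self-contained proofs of their violation-decay, iteration-uniform, and limiting guarantees. These proofs remove an appeal to an external transfer theorem, and they reduce the growth of the transfer constant in the Lipschitz constant of the constraints from quadratic to linear.
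\end{abstract}

\section{Introduction}
When a neural network stands in for a simulator or an optimization solver, its predictions often have to obey constraints. Hard-constrained architectures therefore pass the raw prediction through a correction layer. Since this layer moves the prediction, the approximation power of the corrected model requires its own proof.

The usual strategy is to bound the error after correction in terms of the error before it. HardNet~\citep{min2024} does this for affine constraints. SOC-Net~\citep{oh2026} treats second-order-cone constraints, and \citet{schneider2026} prove universal approximation for a soft-radial projection. For general nonlinear constraints, \name~\citep{hardnetpp} repeats a damped linearized step. Screened \name~\citep{screened} lets each step use only a subset of the constraints, which may depend on the whole batch.

The main theorem of \citet[Section~5.1]{screened} is universal approximation for the screened layer at any fixed iteration count. To our knowledge, theirs is the only earlier proof. It first bounds the norm of the damped pseudoinverse by computing its singular values. A second lemma establishes the properties of a recursively defined family of moduli, and a further induction compares the errors with that family. Their iteration-uniform bound takes a separate route. It encloses the spectra of the preconditioners, freezes them along a trajectory, and invokes Theorem~5 of \citet{bae2026} for the resulting auxiliary iteration.

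In this note, we work with the linear system of a correction step and never estimate its inverse. The left side of that system is a sum of two vectors whose inner product is the damping times the squared length of the step. This observation proves the main theorem in one paragraph (Theorem~\ref{thm:ua}). Multiplying the system by the transposed Jacobian then gives the decay of violations and the iteration-uniform bound, again without eigenvalues or singular values (Proposition~\ref{prop:decay} and Corollary~\ref{cor:uniform}).

The tools are classical. The step bound itself is the standard stability estimate of Tikhonov regularization~\citep{kirsch1996}, and nonspectral estimates of damped steps are familiar from the analysis of the Levenberg--Marquardt method~\citep{yamashita2001}. Iterating a one-step error bound, and the modulus that results, are due to \citet{screened}. The decay argument follows \citet{polyak1963} and \citet{hardnetpp}. Bounding path length by telescoping the square root of the objective is \L ojasiewicz's argument; see \citet{gupta2021} for gradient descent and \citet{ahookhosh2017} for a related estimate for Levenberg--Marquardt steps. We know \citet{bae2026} only through the account in \citet{screened}, and it may use the same telescoping.

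\paragraph{Notation and conventions.}
The input domain $\mathcal X\subset\R^d$ is nonempty and compact. We write $\|\cdot\|$ for the Euclidean norm and $\|h\|_\infty=\sup_{x\in\mathcal X}\|h(x)\|$. A map $F=(F_1,\ldots,F_B)$ on batches $\mathbf x\in\mathcal X^B$ has norm $\|F\|_{\infty,\max,B}=\sup_{\mathbf x}\max_i\|F_i(\mathbf x)\|$. Density and closure refer to these uniform norms. A \emph{modulus} is a nondecreasing function $[0,\infty)\to[0,\infty)$ that vanishes at $0$ and is continuous there.

\section{Screened \name\ Background}\label{sec:background}
We use the setting of \citet{screened}. At input $x$, the constraints are $b_x^l\le c_x(y)\le b_x^u$, where $c_x:\R^n\to\R^m$ and $b_x^l\le b_x^u$. Their residual is
\[
 r_x(y)=\operatorname{ReLU}(c_x(y)-b_x^u)-\operatorname{ReLU}(b_x^l-c_x(y)),
\]
with one term omitted for a one-sided constraint. The feasible set is $C(x)=\{y:r_x(y)=0\}$, and $J_c(x,y)=D_yc_x(y)$ is the constraint Jacobian.

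A correction step uses a damping $\eps>0$ and a matrix $P$ made of distinct rows of $I_m$. With $J=PJ_c(x,y)$, it solves a positive definite system for $z$ and moves from $y$ to $y^+$:
\begin{equation}\label{eq:step}
 JJ^\top z+\eps z=Pr_x(y),\qquad y^+=y-J^\top z.
\end{equation}
If no row is selected, then $y^+=y$. The screening rule of \citet{screened} selects all equality rows. It also selects an inequality row whenever some sample in the batch violates it or is within a prescribed margin of its bound.

The approximation theorem allows far more general rules. Fix $\underline\eps>0$. A policy $\pi\in\mathfrak P_{K,B}$ runs $K$ steps on each of $B$ samples. For each sample and step, it chooses $P$ and $\eps\ge\underline\eps$ as arbitrary functions of the batch and its history, provided that every step is defined. Starting from the raw predictions $y_{i,0}=h(x_i)$, set
\[
 (\mathcal T^\pi_{K,B}h)(\mathbf x)=(y_{1,K},\ldots,y_{B,K}),\qquad
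 (\Delta_Bf)(\mathbf x)=(f(x_1),\ldots,f(x_B)).
\]

\section{Decay of Constraint Violations}\label{sec:decay}
The following guarantee is that of \citet[Section~4]{screened}. It is not used in the proof of the main theorem. Write $V_x(y)=\frac12\|r_x(y)\|^2$.

\begin{proposition}[Exponential decay]\label{prop:decay}
Let $0<\mu<L$ and $G<\infty$. For every $x$, assume that $C(x)\ne\varnothing$, that $c_x$ is continuously differentiable and $G$-Lipschitz, that $\nabla V_x$ is $L$-Lipschitz, and that $\|\nabla V_x\|^2\ge2\mu V_x$. Fix $\eps>L/2$ and put
\begin{equation}\label{eq:gamma}
 \alpha=\eps-\frac L2,\qquad
 \gamma=\min\left\{\frac{\alpha}{\eps^2},\ \frac{\alpha+G^2}{(\eps+G^2)^2}\right\},\qquad
 q=1-2\mu\gamma.
\end{equation}
Then $q\in(0,1)$. If every step has damping $\eps$ and selects all rows with nonzero residual, then $V_{x_i}(y_{i,k})\le q^kV_{x_i}(y_{i,0})$ for all $i$ and $k$.
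\end{proposition}
Appendix~\ref{app:decay} contains the proof.

\section{Universal Approximation via Inner Products}\label{sec:ua}
The targets are the continuous feasible maps,
\[
 \mathcal F=\{f\in C(\mathcal X;\R^n):f(x)\in C(x)\text{ for all }x\in\mathcal X\}.
\]
We begin with the main theorem and its complete proof. We then return to the assumptions of Section~\ref{sec:decay} for the bounds that do not depend on $K$.

\subsection{A fixed number of iterations}\label{sec:fixed}
For $f\in\mathcal F$, the regularity hypothesis of \citet{screened} concerns
\[
 \omega_f(t)=\sup\{\|r_x(y)\|:x\in\mathcal X,\ \|y-f(x)\|\le t\}
\]
and reads
\begin{equation}\label{eq:regularity}
 \omega_f(t)<\infty\quad\text{for all }t\ge0,\qquad \lim_{t\downarrow0}\omega_f(t)=0.
\end{equation}
Since $\omega_f$ is nondecreasing and $\omega_f(0)=0$, this says exactly that $\omega_f$ is a modulus.

\begin{theorem}[\citealp{screened}]\label{thm:ua}
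Let $f\in\mathcal F$ satisfy~\eqref{eq:regularity}, and let $K\ge0$ be an integer. There is a modulus $\Phi_{f,K}$ such that, for all $h\in C(\mathcal X;\R^n)$,
\begin{equation}\label{eq:ua}
 \sup_{B\ge1}\ \sup_{\pi\in\mathfrak P_{K,B}}
 \|\mathcal T^\pi_{K,B}h-\Delta_Bf\|_{\infty,\max,B}\le\Phi_{f,K}(\|h-f\|_\infty).
\end{equation}
If $\mathcal N\subset C(\mathcal X;\R^n)$ is dense and $\eta>0$, then some $h\in\mathcal N$ makes the left side less than $\eta$. In particular, $\Delta_Bf$ lies in the closure of $\mathcal T^\pi_{K,B}(\mathcal N)$ for every $B$ and $\pi$.
\end{theorem}

\begin{proof}
Selecting rows cannot increase a norm, and $\|u+v\|^2-4\langle u,v\rangle=\|u-v\|^2\ge0$. Hence every step~\eqref{eq:step} satisfies
\begin{equation}\label{eq:key}
 \|r_x(y)\|^2\ \ge\ \|JJ^\top z+\eps z\|^2\ \ge\ 4\eps\langle JJ^\top z,z\rangle\ =\ 4\eps\|y^+-y\|^2.
\end{equation}
Whatever the policy chooses, a step that starts within distance $t$ of $f(x)$ therefore ends within distance
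\[
 \varphi(t)=t+\frac{\omega_f(t)}{2\sqrt{\underline\eps}}
\]
of $f(x)$. Each sample starts within $\|h-f\|_\infty$ of its target, so~\eqref{eq:ua} holds with $\Phi_{f,K}=\varphi^{\circ K}$, the $K$-fold composition (the identity if $K=0$). The function $\varphi$ is finite, nondecreasing, zero at $0$, and continuous at $0$, and composition preserves these properties. Finally, density provides $h\in\mathcal N$ so close to $f$ that $\Phi_{f,K}(\|h-f\|_\infty)<\eta$.
\end{proof}

Line~\eqref{eq:key} replaces the singular-value lemma of the original proof and keeps its constant. The composition $\varphi^{\circ K}$ is therefore exactly the original modulus. Appendix~\ref{app:sharp} shows that this modulus is optimal given only a continuous upper bound on $\omega_f$, so the remaining $K$-fold composition is inherent in the problem.

The original statement ends with a sentence that also calls the corrected class dense in $C(\mathcal X;\R^n)$. That phrase must be read as approximation of feasible targets, which is what the original proof establishes and what Theorem~\ref{thm:ua} states. Approximation of \emph{all} continuous maps can fail, as Appendix~\ref{app:density} shows.

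\subsection{Error transfer uniform in the iteration count}\label{sec:uniform}
Under the assumptions of Proposition~\ref{prop:decay}, take $\underline\eps=\eps$. Let $\mathfrak P^{\mathrm{res}}_{K,B}$ be the set of policies that always use damping $\eps$ and select all rows with nonzero residual.

\begin{corollary}\label{cor:uniform}
Under the assumptions of Proposition~\ref{prop:decay}, put $\Lambda=\sqrt{L/(\mu\alpha\gamma)}$. For all $f\in\mathcal F$ and $h\in C(\mathcal X;\R^n)$, every sample of every policy in $\mathfrak P^{\mathrm{res}}_{K,B}$ satisfies
\begin{equation}\label{eq:length}
 \sum_{k=0}^{K-1}\|y_{i,k+1}-y_{i,k}\|\le\Lambda\|h(x_i)-f(x_i)\|.
\end{equation}
Consequently, for every nonempty $\mathcal N\subset C(\mathcal X;\R^n)$,
\begin{equation}\label{eq:transfer}
 \inf_{h\in\mathcal N}\ \sup_{K\ge0}\ \sup_{B\ge1}\ \sup_{\pi\in\mathfrak P^{\mathrm{res}}_{K,B}}
 \|\mathcal T^\pi_{K,B}h-\Delta_Bf\|_{\infty,\max,B}
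 \le(1+\Lambda)\inf_{h\in\mathcal N}\|h-f\|_\infty.
\end{equation}
\end{corollary}
Appendix~\ref{app:uniform} contains the proof. \citet[Section~5.2]{screened} obtain~\eqref{eq:transfer} with $A_\eps=(\eps\gamma)^{-1}\sqrt{L/\mu}$ in place of $\Lambda$. By~\eqref{eq:gamma},
\[
 \Lambda/A_\eps=\sqrt{\eps^2\gamma/\alpha}\le1,
\]
so their bound follows. With $\eps$, $L$, and $\mu$ fixed and $G\to\infty$, we have $\gamma\sim G^{-2}$. Thus $A_\eps$ has order $G^2$, whereas $\Lambda$ has order $G$.

\subsection{The limiting correction}
Keep the assumptions of Corollary~\ref{cor:uniform}, and consider an infinite run whose first $K$ steps follow a policy in $\mathfrak P^{\mathrm{res}}_{K,B}$ for each $K$. By~\eqref{eq:length}, each trajectory has finite length, so it converges to a point $y_{i,\infty}$ with
\[
 \|y_{i,\infty}-f(x_i)\|\le(1+\Lambda)\|h-f\|_\infty.
\]
Proposition~\ref{prop:decay} and continuity of $V_{x_i}$ give $y_{i,\infty}\in C(x_i)$. This recovers the guarantee of \citet[Section~5.3]{screened}, with $\Lambda$ in place of $A_\eps$.

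\section{Conclusion}
Universal approximation for Screened \name\ follows from one inner-product inequality applied to the system that defines a correction step. Under smoothness and the Polyak--\L ojasiewicz condition, the same system also yields exponential decay and an iteration-uniform error bound, with no spectral analysis and no auxiliary iteration. The fixed-iteration modulus is sharp. We have not determined the best iteration-uniform constant.

\begin{thebibliography}{99}

\bibitem[Ahookhosh et~al.(2017)]{ahookhosh2017}
M.~Ahookhosh, F.~J. Arag\'on Artacho, R.~M.~T. Fleming, and P.~T. Vuong.
Local convergence of the Levenberg--Marquardt method under H\"older metric subregularity.
arXiv:1703.07461, 2017.

\bibitem[Bae and Azizan(2026)]{bae2026}
J.~Bae and N.~Azizan.
When does constraint enforcement preserve expressivity?
Preprint, 2026.

\bibitem[Goertzen et~al.(2026a)]{hardnetpp}
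A.~Goertzen, K.~Alim, Y.~Min, and N.~Azizan.
HardNet++: Nonlinear constraint enforcement in neural networks.
\emph{IEEE Control Systems Letters}, 2026. arXiv:2604.19669.

\bibitem[Goertzen et~al.(2026b)]{screened}
A.~Goertzen, J.~Bae, and N.~Azizan.
Scaling up nonlinear constraint enforcement in neural networks via adaptive screening.
arXiv:2611.41793, 2026.

\bibitem[Gupta et~al.(2021)]{gupta2021}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas.
Path length bounds for gradient descent and flow.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1908.01089.

\bibitem[Kirsch(1996)]{kirsch1996}
A.~Kirsch.
\emph{An Introduction to the Mathematical Theory of Inverse Problems}.
Springer, 1996.

\bibitem[Min and Azizan(2024)]{min2024}
Y.~Min and N.~Azizan.
HardNet: Hard-constrained neural networks with universal approximation guarantees.
arXiv:2410.10807, 2024.

\bibitem[Nesterov(2004)]{nesterov2004}
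Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem[Oh et~al.(2026)]{oh2026}
S.~Oh, Y.~Min, N.~Azizan, and N.~Cho.
SOC-Net: Second-order-cone-constrained neural networks.
arXiv:2611.34136, 2026.

\bibitem[Polyak(1963)]{polyak1963}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem[Schneider and Kuhn(2026)]{schneider2026}
P.~J. Schneider and D.~Kuhn.
Soft-radial projection for constrained end-to-end learning.
arXiv:2602.03461, 2026.

\bibitem[Yamashita and Fukushima(2001)]{yamashita2001}
N.~Yamashita and M.~Fukushima.
On the rate of convergence of the Levenberg--Marquardt method.
\emph{Computing Supplementa}, 15:239--249, 2001.

\end{thebibliography}

\appendix
\section{Proofs of the Iteration-Uniform Guarantees}
We use the standard quadratic upper bound for a function $V$ with $L$-Lipschitz gradient \citep[Lemma~1.2.3]{nesterov2004}:
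\begin{equation}\label{eq:smooth}
 V(v)\le V(u)+\langle\nabla V(u),v-u\rangle+\tfrac L2\|v-u\|^2\qquad\text{for all }u,v.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:decay}}\label{app:decay}
Consider one step of one sample, and write $r=r_x(y)$, $g=\nabla V_x(y)$, and $s=y-y^+=J^\top z$. The chain rule gives $g=J_c(x,y)^\top r$. All nonzero coordinates of $r$ are selected, so $P^\top Pr=r$ and $g=J^\top Pr$. Multiplying the system in~\eqref{eq:step} by $J^\top$ yields
\[
 g=J^\top Js+\eps s.
\]
Since $c_x$ is $G$-Lipschitz, $J$ and $J^\top$ have operator norm at most $G$. Write $\|Js\|^2=\tau\|s\|^2$ with $\tau\in[0,G^2]$. By~\eqref{eq:smooth} and by expanding the square,
\begin{align*}
 V_x(y)-V_x(y^+)&\ge\langle g,s\rangle-\tfrac L2\|s\|^2=(\tau+\alpha)\|s\|^2,\\
 \|g\|^2&=\|J^\top Js\|^2+2\eps\|Js\|^2+\eps^2\|s\|^2\le\bigl((G^2+2\eps)\tau+\eps^2\bigr)\|s\|^2.
\end{align*}
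The inequality $\tau+\alpha\ge\gamma\bigl((G^2+2\eps)\tau+\eps^2\bigr)$ holds at $\tau=0$ and $\tau=G^2$ by the definition of $\gamma$. It is affine in $\tau$, so it holds between these values. Therefore
\begin{equation}\label{eq:two}
 V_x(y)-V_x(y^+)\ge\alpha\|s\|^2,\qquad
 V_x(y)-V_x(y^+)\ge\gamma\|g\|^2\ge\mu\gamma\|r\|^2.
\end{equation}
The second bound says $V_x(y^+)\le qV_x(y)$, and iterating gives the decay. Finally, $\eps^2-2L\alpha=(\eps-L)^2\ge0$, so $0<\gamma\le1/(2L)$ and $0<1-\mu/L\le q<1$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}
Keep the notation above and put $r^+=r_x(y^+)$. The geometric mean of the two bounds in~\eqref{eq:two} gives
\[
 \sqrt{\mu\alpha\gamma}\,\|s\|\,\|r\|\le\tfrac12\bigl(\|r\|^2-\|r^+\|^2\bigr)\le\|r\|\bigl(\|r\|-\|r^+\|\bigr).
\]
Hence $\sqrt{\mu\alpha\gamma}\,\|s\|\le\|r\|-\|r^+\|$. This also holds when $r=0$, since the step is then zero. Summing along the trajectory of sample $i$ bounds its length by $\|r_{x_i}(h(x_i))\|/\sqrt{\mu\alpha\gamma}$. Both $V_{x_i}$ and its gradient vanish at $f(x_i)$, so~\eqref{eq:smooth} gives $\|r_{x_i}(h(x_i))\|\le\sqrt L\,\|h(x_i)-f(x_i)\|$. This proves~\eqref{eq:length}. The triangle inequality now gives $\|y_{i,K}-f(x_i)\|\le(1+\Lambda)\|h-f\|_\infty$, and taking suprema and the infimum proves~\eqref{eq:transfer}.\hfill$\square$

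\section{Supplementary Results for Universal Approximation}
The two examples below describe the limits of Theorem~\ref{thm:ua}. Neither is used in its proof. In both, $n=B=1$ and the constraints do not depend on $x$.

\subsection{Sharpness of the modulus}\label{app:sharp}
\begin{proposition}
Let $\omega$ be a continuous modulus that is positive on $(0,\infty)$. Fix $\eps>0$, $t>0$, and $K\ge1$, and put $\psi(u)=u+\omega(u)/(2\sqrt\eps)$. There are smooth equality constraints $c(y)=0$, with feasible target $f\equiv0$ and $\omega_f\le\omega$, for which $K$ unscreened steps with damping $\eps$ take $h\equiv t$ to an error arbitrarily close to $\psi^{\circ K}(t)$.
\end{proposition}
\begin{proof}
For $\theta\in(0,1)$, define a strictly increasing sequence by $t_0=t$ and $t_{k+1}=t_k+\theta\omega(t_k)/(2\sqrt\eps)$. By continuity, the affine function $\ell_k(y)=\theta\omega(t_k)-\sqrt\eps\,(y-t_k)$ satisfies $|\ell_k|\le\omega$ on an open interval around $t_k$. For $0\le k<K$, choose these intervals disjoint and inside $(0,\infty)$. Let $\chi_k:\R\to[0,1]$ be smooth, supported in the $k$th interval, and equal to $1$ near $t_k$. Then $c=\sum_{k<K}\chi_k\ell_k$ satisfies $|c(y)|\le\omega(|y|)$, so $f\equiv0$ is feasible and $\omega_f\le\omega$. The step from $t_k$ ends at
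\[
 t_k-\frac{c'(t_k)c(t_k)}{c'(t_k)^2+\eps}=t_k+\frac{\theta\omega(t_k)}{2\sqrt\eps}=t_{k+1}.
\]
The final error is $t_K$, which tends to $\psi^{\circ K}(t)$ as $\theta\uparrow1$.
\end{proof}

\subsection{Infeasible targets need not be approximable}\label{app:density}
Take $K=1$, $\eps=1$, and the two constraints $y=0$ and $y\le2$. The only feasible target is $f\equiv0$, and $\omega_f(t)\le\sqrt2\,t$, so~\eqref{eq:regularity} holds. Use the screening rule of Section~\ref{sec:background} with margin $1$, which selects the inequality exactly when $y\ge1$. Then~\eqref{eq:step} gives
\[
 y^+=\begin{cases}
 y/2,&y<1,\\
 2y/3,&1\le y\le2,\\
 (y+2)/3,&y>2.
 \end{cases}
\]
No corrected value lies in $(1/2,2/3)$. Every corrected map is therefore at uniform distance at least $1/12$ from the constant function $7/12$.

\end{document}
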